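# Sharp Manifold Convergence for Noise-Unconditioned Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained without a noise input generates samples by gradient ascent on one multi-scale Gaussian mixture. Zhou, Zhang and Wright showed that the limit lies within $C_{\rm loc}\,m\sigma_{\min}^2/(2\tau)$ of an $m$-dimensional data manifold of reach $\tau$. They assume that the posterior is localized with constant $C_{\rm loc}$ throughout a tube, and that critical points outside the tube are nondegenerate and unstable. We remove these assumptions and determine the constant. For any $M$ training points on a manifold in $\mathbb R^d$, a fine geometric schedule and a small noise floor, the bound holds almost surely with $C_{\rm loc}$ replaced by a bounded multiple of $\max\{1,M^{2/d}/e\}$. The multiple tends to one in high ambient dimension as the noise floor decreases, and examples match the bound. We also determine, up to a factor of 20, how many noise levels an almost-sure guarantee requires. Coarser schedules can create attractors far from the manifold. For such schedules we prove the bound with constant $1+o(1)$, with high probability, for every data distribution of metric entropy $o(d)$.

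## 1 Introduction and Background

Diffusion models learn to denoise data at many noise levels (Song and Ermon, 2019; Ho et al., 2020). Much of their performance survives when the level is hidden from the network (Sun et al., 2025). With variance-weighted score matching, the learning target is then the gradient of a single log density, a Gaussian mixture over all training points and noise levels (Zhou et al., 2026a). Sampling becomes optimization, and sample fidelity depends on where the optimizer stops. We ask:

> *How far from the data manifold can ascent stop, if nothing is assumed about the landscape?*

**The existing guarantee.** Let the data lie on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$ of reach at least $\tau$. Write $r(x)=\operatorname{dist}(x,\mathcal M)$, and let $z_x$ be the nearest point of $\mathcal M$. Theorem 2.1 of Zhou et al. (2026b) gives $r(x_\infty)\le C_{\rm loc}\,m\sigma_{\min}^2/(2\tau)$ almost surely. Its main hypothesis is that the posterior over training centers $\mu$ satisfies

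$$
\mathbb E_x\|\mu-z_x\|^2\le C_{\rm loc}\,m\max\{\sigma_{\min}^2,\ r(x)^2/(d-m)\}\tag{1}
$$

throughout a tube around $\mathcal M$, intersected with an invariant superlevel set. It also assumes a contraction gap, together with trace, rank and nondegeneracy conditions at every critical point outside the tube.

**What localization costs.** Suppose the initialization region contains a point farther than $\operatorname{diam}\mathcal M$ from $\mathcal M$. The invariant set then contains a neighborhood of $\mathcal M$. Let $x$ approach the manifold point farthest from the training set, at distance $h_{\rm cov}$. Then (1) forces $C_{\rm loc}m\sigma_{\min}^2\ge h_{\rm cov}^2$. The guarantee is therefore never better than $h_{\rm cov}^2/(2\tau)$. A bounded $C_{\rm loc}$ requires the training set to cover the manifold at resolution $O(\sigma_{\min}\sqrt m)$, which takes on the order of $\sigma_{\min}^{-m}$ points or more.

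**Using the second-order condition.** Almost every trajectory ends at a point with negative semidefinite Hessian. At such a point the posterior spread, measured in units of the noise scale, is at most one in every direction. Nearby data occupy essentially $m$ directions, so the total spread is about $m$. Localization at the limit can thus be proved, however sparse the sample is. The work lies in controlling distant centers and large noise scales, and in showing that ascent comes near the data at all.

**Relation to prior work.** The closest result is that of Zhou et al. (2026b). We use their objective, their posterior identities, and their averaging of the reach inequality of Federer (1959). The link between stability and local covariance is classical for mean shift (Carreira-Perpiñán, 2007). Saddle avoidance follows Lee et al. (2016) and Panageas and Piliouras (2017). Bias bounds for density ridges treat one smoothing scale and a positive sampling density (Genovese et al., 2014; see also arXiv:2612.35270).

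Coulomb potentials were used to exclude spurious memories by Bachmann et al. (1987) and Dembo and Zeitouni (1988). Flux balance underlies Poisson flow (Xu et al., 2022), Beckmann transport (Cheuk-Kit et al., 2026), and the source–sink identity of Zhou et al. (2026b). In particular, Cheuk-Kit et al. exclude trapping by volume expansion, for smooth populations without a noise floor. We quantify these mechanisms for finite schedules, where they can fail, and combine them with Maurey's sampling argument (Pisier, 1981).

Sahraee-Ardakan et al. (2026) study the energy landscape of blind denoisers. Kadkhodaie et al. (2026) prove finite-time distributional guarantees for a stochastic blind sampler, under a metric-entropy assumption like ours. Our results concern the limit of deterministic ascent, at the quadratic scale $\sigma_{\min}^2$.

The paper makes three contributions.

- **Convergence without landscape assumptions.** For arbitrary training sets, we replace the posterior and critical-point hypotheses by explicit conditions on the noise schedule (Theorem 2.2). The result also covers regular populations and discrete ascent.
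- **Coarse schedules and arbitrary data.** A high-probability version holds for any distribution of small metric entropy, with a number of noise levels independent of $d$ (Theorem 3.1).
- **Matching examples.** The leading constant, its change of behavior at $M=e^{d/2}$, and the order of the required grid spacing are optimal (Proposition 3.2).

## 2 Stable Points and Manifold Convergence

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact embedded $C^2$ manifold without boundary, of dimension $1\le m<d$ and reach at least $\tau$. It need not be connected. The data distribution $Q$, empirical or population, has support $\mathcal X\subseteq\mathcal M$. The symbols $C,C_0,c_0$ denote positive absolute constants, and $C$ may change between occurrences.

### 2.1 The objective and its limit points

Fix scales $0<\sigma_1\le\dots\le\sigma_N$, and abbreviate $s=\sigma_{\min}=\sigma_1$, $S=\sigma_{\max}=\sigma_N$ and $L=\log(S/s)$. With $\varphi_\sigma(R)=(2\pi\sigma^2)^{-d/2}e^{-R^2/(2\sigma^2)}$, put

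$$
p_\sigma(x)=\int\varphi_\sigma(\|x-\mu\|)\,Q(d\mu),\qquad U=\sum_i\sigma_i^2p_{\sigma_i},\qquad W=\sum_ip_{\sigma_i}.
$$

The unified density of Zhou et al. (2026a,b) is $p=U/\sum_i\sigma_i^2$. Let $\mathbb E_x$ denote expectation over $(\mu,\sigma)$ under the posterior $\varphi_{\sigma_i}(\|x-\mu\|)Q(d\mu)/W(x)$. Write $\xi=\mu-x$, $R=\|\xi\|$ and $\bar\mu(x)=\mathbb E_x\mu$. Differentiation gives

$$
\nabla U=W\,\mathbb E_x\xi,\qquad \nabla^2U=W\big(\mathbb E_x[\xi\xi^\top/\sigma^2]-I\big).\tag{2}
$$

We consider the ascent flow and the normalized iteration with a fixed step $0<\gamma<1$:

$$
\dot x=\nabla\log p(x),\qquad x_{j+1}=x_j+\gamma(\bar\mu(x_j)-x_j).\tag{3}
$$

Call $x$ *stable* if $\nabla p(x)=0$ and $\nabla^2p(x)\preceq0$. Every local maximizer is stable. By (2), stability means

$$
\mathbb E_x\xi=0,\qquad \mathbb E_x[\xi\xi^\top/\sigma^2]\preceq I.\tag{4}
$$

**Lemma 2.1 (Limits are stable).** *For any finite schedule, both dynamics in (3) converge to a critical point $x_\infty$ from every start. For Lebesgue-almost every start, $x_\infty$ is stable.*

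Appendix A.1 gives the standard proof, which needs no nondegeneracy. It remains to locate the stable points.

### 2.2 Stability controls the normal error

The sum over scales enters through two radial functions:

$$
k(R)=\sum_i\varphi_{\sigma_i}(R),\qquad \psi(R)=\frac1{k(R)}\sum_i\frac{R^2}{\sigma_i^2}\varphi_{\sigma_i}(R).
$$

Since $\mathbb E_x[R^2/\sigma^2\mid\mu]=\psi(R)$, the trace of (2) reads

$$
\Delta U=W\,(\mathbb E_x\psi(R)-d).\tag{5}
$$

Call a schedule *fine* if

$$
\sigma_i=se^{(i-1)h},\qquad L\ge3,\qquad dhL\le1.\tag{6}
$$

The last condition says that $N-1\ge dL^2$. For fine schedules we show that $\psi(R)>d$ whenever $R\ge2s\sqrt{dL}$. By (5), every stable point then lies within $2s\sqrt{dL}$ of the data. Taking the trace of (4) over tangent directions only improves $\mathbb E_x\psi\le d$ to roughly $\mathbb E_x\psi\le m$.

To treat training sets and populations together, choose $K\ge1$ and $0\le n\le(d-2)/2$ such that closed balls satisfy

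$$
Q(B(y,t))\le K(t/u)^n\,Q(B(y,u))\qquad(y\in\mathcal X,\ s\le u\le t).\tag{7}
$$

Define

$$
\Lambda=\max\Big\{1,\ e^{-1}\big(K(2d)^{n/2}\big)^{2/(d-n)}\Big\}.
$$

Condition (7) places no restriction on training sets. Every empirical distribution on $M$ points satisfies it with $(K,n)=(M,0)$, which gives

$$
\Lambda=\max\{1,\ M^{2/d}/e\}.\tag{8}
$$

If $d\ge2m+2$, a density on $\mathcal M$ bounded above and away from zero satisfies (7) with $n=m$ and with $K$ independent of $s$.

**Theorem 2.2 (Sharp manifold convergence).** *Suppose the schedule is fine and the noise floor satisfies*

$$
\chi:=\frac{\Lambda^2dL\,s^2}{\tau^2}\le c_0\,\frac{d-m}{d}.\tag{9}
$$

*Then every stable point satisfies*

$$
r(x)\le\Big[1+C\Big(\frac1{\sqrt d}+\frac md+\chi\Big)\Big]\,\Lambda\,\frac{ms^2}{2\tau}.\tag{10}
$$

*In particular, (10) holds at every local maximizer. It holds almost surely at the limit of either dynamics in (3), under any absolutely continuous initialization.*

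Appendix B contains the proof. The bracket in (10) is bounded by an absolute constant for all $1\le m<d$. For any training set with $M\le e^{d/2}$ we have $\Lambda=1$. The error is then $O(m\sigma_{\min}^2/\tau)$ regardless of gaps, clusters or repeated points.

**Remark 2.3 (Relation to the earlier theorems).** The theorem of Zhou et al. (2026b) allows other schedules, provided its landscape hypotheses can be checked. Lemma 2.1 removes its nondegeneracy hypothesis for every schedule. On a fine schedule, Lemma A.3 also removes its trace and rank hypotheses whenever its tube radius is at least $2s\sqrt{dL}$. The same applies to their regional coverage theorem, which uses these hypotheses only to exclude limits outside the tube. That theorem still needs (1) to control tangential drift.

## 3 Coarse Schedules, Arbitrary Data, and Sharpness

Theorem 2.2 controls every stable point. With fewer noise levels, some stable points can be far from the manifold. We first show that a Gaussian initialization rarely finds them, and then give the examples that limit both theorems.

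### 3.1 Distant attractors receive little probability

Consider any schedule with $L\ge3$ and $\sigma_{i+1}\le e^h\sigma_i$, not necessarily geometric. Let $Q$ be arbitrary. Suppose $\mathcal X\subseteq B(0,D)$ can be covered by at most $e^H$ balls of radius $s$. For a training set one may take $H=\log M$. For any distribution on a fixed manifold one may take $H=m\log(1/s)+O(1)$ as $s\to0$. Set

$$
\varepsilon=L\Big(h+\sqrt{\frac{\log N}{d}}\Big)+\frac{H+D^2/S^2}{d}+\frac{ds^2}{\tau^2}.\tag{11}
$$

The argument compares two estimates of volume. Away from the data, (5) shows that the flow contracts the measure $W\,dx$ only slowly. On the other hand, each state is a running average of posterior centers and its initial point, so it lies near an average of a bounded number of data points. Trajectories that fall behind a prescribed rate of ascent must therefore enter a set of very small $W$-mass, and few trajectories can do so.

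**Theorem 3.1 (Distribution-free manifold convergence).** *Start the flow in (3) from $\mathcal N(0,S^2I_d)$. For every $\eta$ with $C_0\varepsilon\le\eta\le1$,*

$$
\mathbb P\Big[r(x_\infty)\le(1+C\eta)\frac{ms^2}{2\tau}\Big]\ge1-e^{-\eta d/4}.\tag{12}
$$

Appendix C contains the proof. On a geometric grid $Lh=L^2/(N-1)$, so the number of levels needed is of order $L^2$, in place of $dL^2$. The hypotheses involve $Q$ only through its support.

### 3.2 The constant and the schedule conditions

A nondegenerate local maximizer attracts an open set of starts. Each maximizer below is therefore reached with positive probability from a Gaussian initialization.

**Proposition 3.2 (Sharpness).** *Let $1\le m<d$.*

*(a) For any schedule and any $\tau\ge s\sqrt m$, there are $2^m$ centers on a round $m$-sphere of radius $\tau$ such that every trajectory has $r(x_\infty)\ge ms^2/(2\tau)$.*

*(b) Let the schedule be fine and $2m+1\le M\le e^{d(L-1)}$. For all sufficiently large $\tau$, there are at most $M$ centers on a round $m$-sphere of radius $\tau$ with a nondegenerate local maximizer $x$ satisfying*

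$$
r(x)\ge\Big[1+C\Big(\frac1{\sqrt d}+\frac md\Big)\Big]^{-1}\max\{1,M^{2/d}/e\}\,\frac{ms^2}{2\tau}.
$$

*(c) Let the schedule be geometric with $L\ge8$, $h\le1$ and $dhL>20$. For some $\tau\ge\sqrt{dsS}/8$, there are $2d$ centers on a manifold of reach $\tau$ with a nondegenerate local maximizer satisfying $r(x)\ge6\tau$.*

*(d) Fix $s<S$ and put $\tau=s\sqrt{dL}/8$. For every geometric schedule with sufficiently small $h$, there are $2d$ centers on a manifold of reach $\tau$ with a nondegenerate local maximizer satisfying $r(x)\ge6\tau$.*

Appendix D gives the constructions. Parts (a) and (b) match the leading terms of (12) and (10). In (c), $\chi\le140Le^{-L}$, so (9) holds for large $L$ and only the grid condition fails. The threshold $N\asymp dL^2$ is thus correct up to a factor of 20. Part (d) shows that (9) has the right order when $\Lambda$ is bounded and $m\le d/2$.

## 4 Conclusion

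Manifold fidelity of noise-unconditioned ascent follows from the form of the objective and from explicit conditions on the noise schedule. It does not require the training set to resolve the manifold. In high ambient dimension, the worst-case normal error is asymptotically $m\sigma_{\min}^2/(2\tau)$ for up to $e^{d/2}$ training points, and grows in proportion to $M^{2/d}$ beyond that size.

The results concern the exact score, and the absolute constants have not been optimized. They give no new coverage or non-memorization bound. We do not know whether the term $ds^2/\tau^2$ in (11) can be replaced by one that depends only on intrinsic quantities.

## References

- P.-A. Absil, R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.
- C. M. Bachmann, L. N. Cooper, A. Dembo and O. Zeitouni (1987). A relaxation model for memory with high storage density. *PNAS* 84, 7529–7531.
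- M. Á. Carreira-Perpiñán (2007). Gaussian mean-shift is an EM algorithm. *IEEE TPAMI* 29, 767–776.
- L. Cheuk-Kit, F. Coeurdoux, Y. Chen, S. Tang, P. Potaptchik, Y. Du, M. S. Albergo and E. Vanden-Eijnden (2026). Beckmann transport models: from autonomous flows to one-step maps. arXiv:2608.01692.
- A. Dembo and O. Zeitouni (1988). General potential surfaces and neural networks. *Phys. Rev. A* 37, 2134–2143.
- DLMF. *NIST Digital Library of Mathematical Functions*, §5.6.
- H. Federer (1959). Curvature measures. *Trans. AMS* 93, 418–491.
- C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2014). Nonparametric ridge estimation. *Ann. Statist.* 42, 1511–1545.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. P. Simoncelli (2026). Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
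- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht (2016). Gradient descent converges to minimizers. arXiv:1602.04915.
- *Manifold fitting by log-density ridges under Gaussian noise* (2026). arXiv:2612.35270.
- I. Panageas and G. Piliouras (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.
- M. Sahraee-Ardakan, M. Delbracio and P. Milanfar (2026). The geometry of noise: why diffusion models don't need noise conditioning. arXiv:2602.18428.
- M. Shub (1987). *Global Stability of Dynamical Systems*. Springer.
- Y. Song and S. Ermon (2019). Generative modeling by estimating gradients of the data distribution. *NeurIPS*.
- Q. Sun, Z. Jiang, H. Zhao and K. He (2025). Is noise conditioning necessary for denoising generative models? *ICML*.
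- L. N. Trefethen and J. A. C. Weideman (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56, 385–458.
- Y. Xu, Z. Liu, M. Tegmark and T. Jaakkola (2022). Poisson flow generative models. *NeurIPS*.
- X. Zhou, J. Zhang and S. J. Wright (2026a). Smoothing the score function to enhance generalization in diffusion models. arXiv:2601.19285.
- X. Zhou, J. Zhang and S. J. Wright (2026b). An optimization framework for denoising generation. arXiv:2611.22202.

## Notation and Guide to the Appendices

Appendix A treats the dynamics and the radial kernel. Appendices B and C prove the two theorems from a common localization estimate, Proposition B.2. Appendix D constructs the examples.

| Notation | Meaning |
|---|---|
| $g(\rho)=(2\pi e\rho^2)^{-d/2}$ | The Gaussian density $\varphi_\rho$ at radius $\rho\sqrt d$ |
| $t_i=R^2/\sigma_i^2$, $\ \varphi_i=\varphi_{\sigma_i}(R)$ | Quantities at a fixed distance $R>0$ |
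| $\langle f\rangle=\sum_if_i\varphi_i/k(R)$ | Average over scales; $\psi(R)=\langle t\rangle$ |
| $\Psi(x)=\mathbb E_x\psi(R)$ | Posterior spread in units of the noise scale |
| $\omega_x(T)=T^{-2}\,\mathbb E_x[R^2\psi(R)\mathbf 1_{R>T}]$ | Contribution of centers beyond distance $T$ |

## A Limit Points and Kernel Estimates

### A.1 Proof of Lemma 2.1

**Convergence.** The function $f=\log p$ is real analytic and has compact superlevel sets. For analytic $f$, Absil et al. (2005) prove that bounded gradient trajectories converge. They prove the same for bounded sequences that satisfy $f(x_{j+1})-f(x_j)\ge a\|\nabla f(x_j)\|\|x_{j+1}-x_j\|$ for a fixed $a>0$, and that move only when $f$ changes.

As in Zhou et al. (2026b), Jensen's inequality gives

$$
f(x+v)-f(x)\ge\nabla f(x)\cdot v-\frac{W(x)}{2U(x)}\|v\|^2.
$$

For the step $v=\gamma\nabla U/W$, the right side equals $(1-\gamma/2)\|\nabla f(x)\|\|v\|$, which is positive unless $v=0$. Both dynamics therefore converge, and their limits are critical.

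**Avoidance.** Let $\Phi$ be the time-one flow map or the iteration map. At a critical point its derivative is, respectively,

$$
\exp(\nabla^2f)\qquad\text{or}\qquad(1-\gamma)I+\gamma\,\mathbb E_x[\xi\xi^\top/\sigma^2].
$$

Both matrices are positive definite, and both have an eigenvalue above one if the point is not stable. The center-stable manifold theorem (Shub, 1987, Theorem III.7) then gives a neighborhood of the point in which all points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover the non-stable critical points.

The analytic function $\det\Phi'$ is positive at a global maximizer, so its zero set is null. Hence preimages of null sets under $\Phi$ are null. The starts with a non-stable limit lie in a countable union of iterated preimages of the submanifolds above, which is null. ∎

### A.2 The posterior over scales

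**Lemma A.1 (General schedules).** *Suppose $\sigma_{i+1}\le e^h\sigma_i$. For every $R>0$,*

$$
\psi(R)k(R)\le2Nd\,g(R/\sqrt d),\tag{A.1}
$$

*and, with $b=e^{-2h}\big(1-2\sqrt{(\log N)/d}\big)$,*

$$
\psi(R)\ge b\min\{R^2/s^2,\ d\}.\tag{A.2}
$$

*Proof.* We have $t_i\varphi_i=(2\pi R^2)^{-d/2}t_i^{d/2+1}e^{-t_i/2}$. This expression is largest at $t_i=d+2$. Since $(1+2/d)^{d/2}\le e$, its maximum is at most $(d+2)g(R/\sqrt d)$. Summing gives (A.1).

If every $t_i$ exceeds $d$, then (A.2) is immediate. Otherwise let $t_j$ be the largest of the $t_i$ that do not exceed $d$. Then $t_j\ge e^{-2h}\min\{R^2/s^2,d\}$.

The weights $w_i=\varphi_i/k$ satisfy $w_i\le e^{G(t_i)-G(t_j)}$, where $G(t)=\frac d2\log t-\frac t2$ is concave. Their entropy is at most $\log N$, so

$$
\log N\ge\langle-\log w\rangle\ge G(t_j)-G(\psi).
$$

If $y=\psi/t_j<1$, the right side is at least $\frac d2(-\log y-1+y)\ge\frac d4(1-y)^2$. In all cases $y\ge1-2\sqrt{(\log N)/d}$, which proves (A.2). ∎

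**Lemma A.2 (Fine schedules).** *Assume (6), and let $R>0$ and $s\le\rho\le S/e$.*

1. *$h\psi(R)k(R)\le3d\,g(R/\sqrt d)$.*
2. *$hk(R)\ge\varphi_\rho(R)/(4d)$.*
3. *Inequality (A.2) holds with $b=(1-h)e^{-2/\sqrt d}\ge1/5$. If $\psi(R)\le d-5/6$, then $R^2\le e^4s^2\psi(R)$.*
4. *$\psi(\rho\sqrt d)\le e^h(d+1)$.*

*Proof.* Condition (6) gives $dh\le1/3$ and $h\le1/6$.

**Part 1.** The summand $t\varphi$ is unimodal in $\log\sigma$. Its Riemann sum is therefore at most its integral plus $h$ times its maximum. By Stirling's bound, the integral is

$$
(\pi R^2)^{-d/2}\,\Gamma(d/2+1)\le e\sqrt{d/2}\;g(R/\sqrt d)\le2d\,g(R/\sqrt d).
$$

The maximum contributes at most $h(d+2)g(R/\sqrt d)\le d\,g(R/\sqrt d)$.

**Part 2.** At least $1/(dh)$ scales lie in $[\rho,\rho e^{1/d+h}]$. Each satisfies $\varphi_i\ge e^{-1-dh}\varphi_\rho(R)\ge\varphi_\rho(R)/4$.

**Part 3.** Put $a=2h/(e^{2h}-1)\in[1-h,1]$ and $f_i=\log(\sigma_i/s)=(i-1)h$. For $i\ge2$,

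$$
\varphi_{i-1}/\varphi_i=e^{h(d-t_i/a)}\ge1+h(d-t_i/a).
$$

Multiply by $f_i\varphi_i$ and sum. Since $f_1=0$ and $\sum_{i\ge2}f_i\varphi_{i-1}\le\sum_i(f_i+h)\varphi_i$, we obtain $\langle f\,(d-t/a)\rangle\le1$. Both factors increase with $i$, so Chebyshev's association inequality gives $\langle f\rangle(d-\psi/a)\le1$. Jensen's inequality gives $s^2\psi/R^2=\langle e^{-2f}\rangle\ge e^{-2\langle f\rangle}$. Thus

$$
\psi<ad\quad\Longrightarrow\quad R^2\le s^2\psi\,\exp\Big(\frac2{d-\psi/a}\Big).\tag{A.3}
$$

If $\psi\le a(d-\sqrt d)$, then (A.3) yields $\psi\ge e^{-2/\sqrt d}R^2/s^2$. Otherwise $\psi\ge ad(1-d^{-1/2})\ge bd$. This proves (A.2). If $\psi\le d-5/6$, then $d-\psi/a\ge ad-\psi\ge1/2$, and (A.3) gives the second claim.

**Part 4.** Take $R=\rho\sqrt d$ and extend the grid by one scale. Then $\varphi_{i+1}/\varphi_i\ge1+h(e^{-h}t_i-d)$, and summing gives $\varphi_{N+1}\ge hk\,(e^{-h}\psi-d)$. The function $\sigma\mapsto\varphi_\sigma(R)$ decreases for $\sigma\ge\rho$, and at least $1/h$ scales lie in $[S/e,S]$. Hence $hk\ge\varphi_{N+1}$, so $e^{-h}\psi-d\le1$. ∎

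### A.3 Fine schedules have no distant stable points

For any geometric schedule, extend the grid to $y_i=\log s+(i-1)h$, $i\in\mathbb Z$. Define

$$
f_R(y)=\partial_y\big[e^{-dy}e^{-R^2e^{-2y}/2}\big]=e^{-dy}(R^2e^{-2y}-d)\,e^{-R^2e^{-2y}/2}.
$$

Let $F$, $F_\infty$, $F_-$ and $F_+$ be the sums of $hf_R(y_i)$ over $1\le i\le N$, $i\in\mathbb Z$, $i\le0$ and $i>N$, respectively. Then

$$
(2\pi)^{d/2}\,hk(R)\,(\psi(R)-d)=F=F_\infty-F_--F_+.\tag{A.4}
$$

**Lemma A.3 (Strict subharmonicity).** *Under (6), $\psi(R)>d$ for all $R\ge2s\sqrt{dL}$. Every stable point therefore satisfies $\operatorname{dist}(x,\mathcal X)<2s\sqrt{dL}$.*

*Proof.* If $R^2>dS^2$, every term of $F$ is positive. Assume $R^2\le dS^2$.

**Omitted large scales.** Every term of $F_+$ is nonpositive. The scales in $[2S,4S]$ have $t_i\le d/4$ and total $h$-weight at least $\log2-h>1/2$. Hence

$$
-F_+\ge\tfrac12\cdot\tfrac{3d}4(4S)^{-d}e^{-d/8}\ge\tfrac12(5S)^{-d}.
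$$

**Omitted small scales.** Put $t=R^2/s^2\ge4dL$. The function $v^{d/2+1}e^{-v/4}$ decreases for $v\ge2d+4$. Since $t_{1-j}\ge t(1+2hj)$, it follows that $f_R(y_{1-j})\le s^{-d}te^{-t/2}e^{-thj/2}$ for $j\ge1$. Summing gives $F_-\le2s^{-d}e^{-2dL}$.

**Quadrature error.** We use Theorem 5.1 of Trefethen and Weideman (2014). Let a function be analytic in $|\operatorname{Im}y|<\alpha$, tend to zero uniformly at infinity in this strip, and have $L^1$ norm at most $A$ on each horizontal line. Then its trapezoidal sum of step $h$ differs from its integral by at most $2A/(e^{2\pi\alpha/h}-1)$.

Here $\int f_R=0$. Take $\alpha=\pi/6$. In the strip, $|f_R(y)|\le R^{-d}v^{d/2}(v+d)e^{-v/4}$ with $v=R^2e^{-2\operatorname{Re}y}$. Integration shows that we may take

$$
A=3\cdot2^d\,\Gamma(d/2+1)R^{-d}\le3(2d/R^2)^{d/2}\le3s^{-d}.
$$

As $\pi^2/(3h)\ge3dL$, we get $|F_\infty|\le6s^{-d}/(e^{3dL}-1)\le s^{-d}e^{-2dL}$.

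Combining the three estimates,

$$
s^dF\ge\tfrac12e^{-d(L+\log5)}-3e^{-2dL}>0,
$$

because $d(L-\log5)\ge2(3-\log5)>\log6$. The statement about stable points follows from (5), since $\Delta U\le0$ at such points. ∎

## B Almost-Sure Manifold Convergence

### B.1 From a tail bound to normal accuracy

In this subsection, assume that (A.2) holds with some $b\in[1/5,1]$.

**Lemma B.1 (Posterior moments).** *Let $x\in\mathbb R^d$ and $T\ge s\sqrt d$, with $\omega_x(T)\le1/d$. Put $A=\Psi(x)+\omega_x(T)$. Then*

$$
\mathbb E_x[R^2\psi(R)]\le T^2A,\qquad \mathbb E_xR^2\le\frac{T^2A}{bd},\qquad \mathbb E_xR^2\le3T^2.
$$

*Proof.* The first bound follows by splitting at $R=T$. By (A.2), $R^2\le\psi(R)\max\{T^2,R^2\}/(bd)$, which gives the second. Using this inequality only on $\{R>T\}$ gives $\mathbb E_xR^2\le T^2+T^2\omega_x(T)/(bd)\le3T^2$. ∎

**Proposition B.2 (Localization at a stable point).** *Let $x$ be stable, and let*

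$$
s\le u\le\max\{s,\operatorname{dist}(x,\mathcal X)/\sqrt d\},\qquad\lambda\ge1,\qquad T^2=\lambda du^2.
$$

*Suppose $\omega_x(T)\le1/d$ and $\theta:=40\lambda T^2/\tau^2\le1/8$. Then*

$$
\Psi(x)\le(1+2\theta)m,\qquad r(x)\le\frac{1+1/d}{b(1-\theta)^2}\cdot\frac{m\lambda u^2}{2\tau}.\tag{B.1}
$$

*Proof.* **Normal displacement.** Write $r=r(x)$. Let $z$ be a nearest point of $\mathcal M$, and let $P^\perp$ project onto the normal space at $z$. Theorem 4.18 of Federer (1959) gives $\|P^\perp(\mu-z)\|\le\|\mu-z\|^2/(2\tau)$ for $\mu\in\mathcal M$. Since $x-z$ is normal and $x=\mathbb E_x\mu$,

$$
r=\|\mathbb E_xP^\perp(\mu-z)\|\le\frac{\mathbb E_xR^2+r^2}{2\tau}.\tag{B.2}
$$

Every center has $R\ge r$, so Lemma B.1 gives $r^2\le3T^2\le\tau^2$. Thus (B.2) yields

$$
r\le\mathbb E_xR^2/\tau\le3T^2/\tau.\tag{B.3}
$$

**The tangential trace.** Since $\|\mu-z\|\le2R$, we have $\|P^\perp\xi\|\le r+2R^2/\tau$. By (4), the $m$ tangent directions contribute at most $m$ to $\Psi=\mathbb E_x[\|\xi\|^2/\sigma^2]$. With $A$ as in Lemma B.1, this gives

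$$
\Psi\le m+2r^2\,\mathbb E_x\sigma^{-2}+8T^2A/\tau^2.
$$

If $u=s$, then (B.3) and the last two bounds of Lemma B.1 give

$$
r^2\,\mathbb E_x\sigma^{-2}\le\frac{(\mathbb E_xR^2)^2}{s^2\tau^2}\le\frac{3T^4A}{bds^2\tau^2}\le\frac{15\lambda T^2A}{\tau^2}.
$$

If $u>s$, then $R^2\ge du^2$ on $\mathcal X$, so $\mathbb E_x\sigma^{-2}\le\Psi/(du^2)$. Now (B.3) gives $r^2\,\mathbb E_x\sigma^{-2}\le9\lambda T^2A/\tau^2$.

**Absorbing the error.** In both cases $\Psi\le m+\theta A$. Therefore

$$
A\le\frac{m+1/d}{1-\theta}\le2m,
$$

which proves the first bound in (B.1). By (B.3), $r/(2\tau)\le\theta$. Hence (B.2) gives $r\le\mathbb E_xR^2/(2\tau(1-\theta))$. Inserting $\mathbb E_xR^2\le\lambda u^2A/b$ proves the second bound. ∎

### B.2 Proof of Theorem 2.2

Let $x$ be stable, and let $y\in\mathcal X$ be a nearest data point. Put $R_1=\|x-y\|$ and $u=\max\{s,R_1/\sqrt d\}$. Lemma A.3 gives $u\le2s\sqrt L\le S/e$.

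**The tail at the local scale.** Set $q=Q(B(y,u))>0$. Since $k$ is decreasing, Lemma A.2(2) gives

$$
hW(x)\ge q\,hk(R_1+u)\ge\frac q{4d}\,\varphi_u(R_1+u).\tag{B.4}
$$

Let $T^2=\lambda du^2$ with $\lambda\ge1$. For $t\ge T$ we have $B(x,t)\subseteq B(y,2t)$, so (7) gives $Q(B(x,t))\le K(2t/u)^nq$. For $d>2$, it follows that

$$
\int_{R>T}(T/R)^{d-2}\,dQ\le(d-2)T^{d-2}\int_T^\infty t^{1-d}Q(B(x,t))\,dt\le2K(4\lambda d)^{n/2}q.\tag{B.5}
$$

The last step uses $n\le(d-2)/2$. If $d=2$, then $n=0$, and the final bound in (B.5) holds because $1\le Kq$.

Lemma A.2(1), (B.4) and (B.5) now give

$$
\begin{aligned}
\omega_x(T)&\le\frac{3d\,g(T/\sqrt d)}{hW(x)}\int_{R>T}(T/R)^{d-2}\,dQ\\
&\le24d^2K(4\lambda d)^{n/2}(e\lambda)^{-d/2}e^{(1+R_1/u)^2/2}\\
&\le24d^2\,e^{(1+R_1/u)^2/2}\,(\Lambda/\lambda)^{(d-n)/2}.
\end{aligned}
$$

The last line uses $4/e\le2$ and the definition of $\Lambda$. Thus $\omega_x(T)\le1/d$ for the choice

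$$
\lambda=\Lambda\exp\Big(\frac{(1+R_1/u)^2+2\log(24d^3)}{d-n}\Big).\tag{B.6}
$$

Since $R_1/u\le\sqrt d$ and $d-n\ge d/2$, we have $\lambda\le C\Lambda$. Hence $\theta=40\lambda^2du^2/\tau^2\le C\chi$. Choose $c_0$ so that (9) implies $\theta\le(d-m)/(16d)$. Proposition B.2 then applies, with $b$ from Lemma A.2(3).

**The nearest center is close.** By (B.1),

$$
\Psi(x)\le m+\tfrac18(d-m)\le d-\tfrac78,\qquad\Psi(x)\le2m.
$$

Some center satisfies $\psi(R)\le\Psi(x)$. Lemma A.2(3) therefore gives $R_1^2\le2e^4ms^2$. Substituting this into the definition of $u$ and into (B.6),

$$
u^2\le(1+Cm/d)s^2,\qquad\lambda\le\Lambda\exp\big(C(m+\log d)/d\big).
$$

Finally, $b^{-1}\le1+C/\sqrt d$. The distance bound in (B.1) is now (10). Lemma 2.1 gives the statements about limits. ∎

## C Convergence on Coarse Schedules

We prove Theorem 3.1. Taking $C_0$ large makes $\varepsilon$ small. Since $N\ge2$ and $L\ge3$, definition (11) then forces $d$ to be large. It also shows that each of

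$$
L,\quad\log N,\quad\sqrt d,\quad H,\quad D^2/S^2,\quad(1-b)dL\tag{C.1}
$$

is at most $C\varepsilon d$, where $b$ is the constant of Lemma A.1. In particular, we may assume $d\ge100$, $b\ge1/5$ and $D\le S\sqrt d$.

Let $\phi_t$ be the flow of $\dot x=\nabla U/W=\bar\mu(x)-x$. Since $\bar\mu$ is smooth and bounded, each $\phi_t$ is a diffeomorphism. Since $s^2\le U/W\le S^2$, this flow has the same paths and limits as the flow in (3), and $U$ is nondecreasing along it.

### C.1 Weighted volume and level sets

**Slow contraction away from the data.** Put $\delta=1-b$ and $\mathcal T=\{x:\operatorname{dist}(x,\mathcal X)\le s\sqrt d\}$. By (5) and (A.2),

$$
\Delta U\ge-\delta dW-dW\mathbf 1_{\mathcal T}.
$$

Liouville's formula gives $\frac d{dt}[W(\phi_tx)\det\phi_t'(x)]=\Delta U(\phi_tx)\det\phi_t'(x)$. Use the integrating factor $e^{\delta dt}$, and integrate over $t\in[0,j]$ and over a Borel set $E$. This yields

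$$
\int_EW\le e^{\delta dj}\Big(\int_{\phi_jE}W+d\int_0^j\Big[\int_{\mathcal T\cap\phi_tE}W\Big]dt\Big).\tag{C.2}
$$

**High values of $U$ localize the posterior.** Define the decreasing function $\ell(\rho)=\rho^2g(\rho)$, and put $\kappa=(16Nd^2)^{1/d}\le e^{C\varepsilon}\le2$. We claim that, for $\rho\ge s$,

$$
U(x)\ge\ell(\rho)\quad\Longrightarrow\quad\omega_x(\kappa\rho\sqrt d)\le1/d\ \ \text{ and }\ \ \mathbb E_xR^2\le12d\rho^2.\tag{C.3}
$$

Split the scales at $2\rho$, and use $p_\sigma\le(2\pi\sigma^2)^{-d/2}$ for the larger ones:

$$
U(x)\le4\rho^2W(x)+4N(e/4)^{d/2}\ell(\rho).
$$

The last term is at most $\ell(\rho)/2$, so $W(x)\ge g(\rho)/8$. By (A.1),

$$
\omega_x(\kappa\rho\sqrt d)\le2Nd\,g(\kappa\rho)/W(x)\le16Nd\,\kappa^{-d}=1/d.
$$

Lemma B.1 gives the moment bound in (C.3).

### C.2 Slow trajectories occupy little volume

Set $\rho_j=se^{\eta+(J-j)/4}$ for $0\le j\le J$, where $J$ is the least integer for which $\rho_0\ge100S$. Then $J\le4L+20$ and $\rho_0\le130S$.

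Let $B_0=B(0,2S\sqrt d)$. For $x\in B_0$,

$$
U(x)\ge S^2\varphi_S(3S\sqrt d)=e^{-4d}\ell(S)\ge100^{2-d}\ell(S)\ge\ell(\rho_0).
$$

For $1\le j\le J$, let $E_j$ consist of the starts $x\in B_0$ for which $j$ is the first integer with $U(\phi_jx)<\ell(\rho_j)$.

**The state as a mean.** Fix $x\in E_j$. Let $w_t$ be the posterior distribution of $\mu$ at $\phi_tx$, and define the probability measure

$$
\pi_t=e^{-t}\delta_x+\int_0^te^{v-t}w_v\,dv,
$$

where $\delta_x$ is the point mass at $x$. It satisfies $\dot\pi_t=w_t-\pi_t$, so its mean is $\phi_tx$. Its total variance $V(t)=\int\|y-\phi_tx\|^2\pi_t(dy)$ satisfies

$$
\dot V=\mathbb E_{\phi_tx}R^2-V,\qquad V(0)=0.
$$

For $t<j$ we have $U(\phi_tx)\ge\ell(\rho_{\lfloor t\rfloor})$. By (C.3), $\mathbb E_{\phi_tx}R^2\le20d\rho_j^2e^{(j-t)/2}$. Solving the equation for $V$ gives

$$
V(j)\le40d\rho_j^2.\tag{C.4}
$$

**Maurey's sampling argument.** Write $\pi_j=e^{-j}\delta_x+\alpha\pi'$, with $\alpha=1-e^{-j}$. The probability measure $\pi'$ is supported on $\mathcal X$ and has total variance at most $V(j)/\alpha$. Let $y$ be its mean.

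The average of 4000 independent draws from $\pi'$ has mean squared distance at most $V(j)/(4000\alpha)$ from $y$. By (C.4), some average $\bar y$ of 4000 points of $\mathcal X$ therefore satisfies $\alpha\|y-\bar y\|\le\rho_j\sqrt d/10$. Replacing each of these points by the center of a covering ball moves the average by at most $s\le\rho_j\sqrt d/10$. Also $\|e^{-j}x\|\le\rho_j\sqrt d/50$.

Since $\phi_jx=e^{-j}x+\alpha y$, the set $\phi_jE_j$ is covered by $e^{4000H}$ balls of radius $\rho_j\sqrt d/4$.

**The two terms of (C.2).** A ball of radius $\rho\sqrt d$ has volume at most $1/g(\rho)$, because a Gaussian probability density is at least $g(\rho)$ on it. On $\phi_jE_j$ we have $W\le U/s^2\le(\rho_j/s)^2g(\rho_j)$. Hence

$$
\int_{\phi_jE_j}W\le(\rho_0/s)^2e^{4000H}4^{-d}.\tag{C.5}
$$

For $t\le j$, we have $U\le\ell(\rho_j)\le\ell(se^\eta)$ on $\phi_tE_j$, so $W\le e^{2-\eta d}g(s)$ there. The set $\mathcal T$ is covered by $e^H$ balls of radius $s(\sqrt d+1)$, so its volume is at most $e^{H+\sqrt d}/g(s)$. Therefore

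$$
\int_{\mathcal T\cap\phi_tE_j}W\le e^{2+H+\sqrt d-\eta d}.\tag{C.6}
$$

### C.3 From volume to probability

Let $E=\bigcup_jE_j$. Insert (C.5) and (C.6) into (C.2) and sum over $j$. The bounds on the quantities in (C.1), together with $4^{-d}\le e^{-\eta d}$, give

$$
\int_EW\le e^{C\varepsilon d-\eta d}.
$$

Let $\nu=\mathcal N(0,S^2I_d)$. For every center $\mu$, the Cauchy–Schwarz inequality gives

$$
\nu(E)^2\le e^{\|\mu\|^2/S^2}\int_E\varphi_S(\|x-\mu\|)\,dx.
$$

Average over $Q$ and use $p_S\le W$. For large $C_0$, this yields $\nu(E)\le e^{-\eta d/3}$. Gaussian concentration gives $\nu(B_0^c)\le e^{-d/2}$. The sum of these two probabilities is at most $e^{-\eta d/4}$, because $\eta d$ is large.

For every remaining start, $U(x_\infty)\ge U(\phi_Jx)\ge\ell(se^\eta)$. By Lemma 2.1, $x_\infty$ is almost surely stable. By (C.3), Proposition B.2 applies with

$$
u=s,\qquad\lambda=\kappa^2e^{2\eta}\le1+C\eta,\qquad\theta=40\lambda^2ds^2/\tau^2\le C\varepsilon.
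$$

Since $b^{-1}\le1+C\varepsilon$ and $1/d\le\varepsilon$, the distance bound in (B.1) gives (12). ∎

## D Extremal Models

We prove Proposition 3.2. Suppose the centers lie on a round $m$-sphere with center $o$ and radius $\tau$. A critical point $x$ is its own posterior mean. It therefore lies in the affine span of the sphere and satisfies $\tau^2=\mathbb E_xR^2+\|x-o\|^2$. Thus

$$
r(x)=\tau-\sqrt{\tau^2-\mathbb E_xR^2}\ge\frac{\mathbb E_xR^2}{2\tau}.\tag{D.1}
$$

### D.1 A cube: part (a)

Take the centers $\{-s,s\}^m\times\{0\}$. They lie on a sphere of radius $\tau$ in $\mathbb R^{m+1}\times\{0\}$. For every scale $\sigma\ge s$,

$$
\sigma^2\partial_j\log p_\sigma(x)=\begin{cases}s\tanh(sx_j/\sigma^2)-x_j,&j\le m,\\-x_j,&j>m.\end{cases}
$$

This has the strict sign of $-x_j$ when $x_j\ne0$. The origin is therefore the only critical point of $p$, and every trajectory converges to it. There $R^2=ms^2$ for every center, so (D.1) proves the claim. ∎

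### D.2 One center between heavy clusters: part (b)

**Reduction to a flat configuration.** Suppose centers in $\mathbb R^m\times\{0\}$ produce a nondegenerate local maximum at the origin, with $\mathbb E_0R^2=V$. Lift them to a sphere by $y\mapsto(y,\sqrt{\tau^2-\|y\|^2}-\tau,0)$. As $\tau\to\infty$, the implicit function theorem gives nondegenerate local maximizers $x_\tau\to0$ with $\mathbb E_{x_\tau}R^2\to V$. By (D.1), it suffices to find a flat configuration with

$$
V\ge\big[1+C(d^{-1/2}+m/d)\big]^{-1}\Lambda ms^2,\tag{D.2}
$$

where $\Lambda$ is given by (8). We may use repeated centers, since a small perturbation along the sphere separates them and preserves the maximum.

Let $P$ project onto $\mathbb R^m\times\{0\}$, and put $\rho=se^{-1/2}(M/(8d))^{1/d}\le S/e$.

**The case $\rho\le s$.** Here $\Lambda\le(8d)^{2/d}\le1+C/\sqrt d$. Take the $2m$ centers $\pm s\sqrt m\,e_j$, $j\le m$. The origin is critical, and

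$$
\mathbb E_0[\xi\xi^\top/\sigma^2]=\frac{\psi(s\sqrt m)}mP\prec I,
$$

because $\psi(R)<R^2/s^2$. Since $V=ms^2$, (D.2) holds.

**The case $\rho>s$.** Put one center at the origin and $q=\lfloor(M-1)/(2m)\rfloor$ centers at each point $\pm Re_j$, $j\le m$. Then $2mq\ge M/2$. The origin is critical, and the outer centers have total posterior weight

$$
w(R)=\frac{2mq\,k(R)}{k(0)+2mq\,k(R)}.
$$

Let $R_0=\rho\sqrt d$. A geometric series gives $hk(0)\le(h+1/d)(2\pi s^2)^{-d/2}\le e^{d/2}g(s)$. Lemma A.2(2) gives

$$
hk(R_0)\ge\frac{g(\rho)}{4d}=\frac{2e^{d/2}g(s)}M.
$$

Hence $w(R_0)\ge1/2$, and Lemma A.2(3) gives $w(R_0)\psi(R_0)\ge d/10$. Since $w\psi\to0$ at infinity, some $R\ge R_0$ satisfies

$$
w(R)\psi(R)=m_*:=\min\{(1-1/d)m,\ d/10\}.
$$

For this $R$, $\mathbb E_0[\xi\xi^\top/\sigma^2]=(m_*/m)P\prec I$, so the origin is a nondegenerate local maximizer.

The ratio $\psi(R)/R^2=\langle\sigma^{-2}\rangle$ is nonincreasing, since its derivative in $R^2/2$ is minus a variance. With Lemma A.2(4), this gives

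$$
V=w(R)R^2=\frac{m_*R^2}{\psi(R)}\ge\frac{m_*R_0^2}{\psi(R_0)}\ge\frac{d}{e^h(d+1)}\,m_*\rho^2.
$$

Here $\rho^2=(8d)^{-2/d}\Lambda s^2$ and $m/m_*\le1+2/d+10m/d$. This proves (D.2). ∎

### D.3 Attractors far from the manifold: parts (c) and (d)

**The configuration.** Suppose $\psi(R)<d$, and take the $2d$ centers $\pm Re_j$, $j\le d$. The origin is critical, and $\mathbb E_0[\xi\xi^\top/\sigma^2]=(\psi(R)/d)I\prec I$. It is therefore a nondegenerate local maximizer.

Put $\tau=R/8$, and let $\mathcal M$ be a union of $2d$ round $m$-spheres of radius $\tau$, one through each center. Distinct spheres are at distance at least $\sqrt2R-4\tau>2\tau$, so $\mathcal M$ has reach $\tau$. Moreover, $r(0)\ge R-2\tau=6\tau$. By (A.4), it remains to find a suitable $R$ with $F<0$.

**Part (c).** Let $G(v)=\exp(dv-e^{2v}/2)$. Then

$$
R^dF_\infty=-h\sum_{i\in\mathbb Z}G'(\log R-y_i).
$$

As a function of $\log R$, this is $h$-periodic with mean zero. Its first Fourier coefficient has modulus

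$$
\frac{2\pi}h\Big|\int G(v)e^{-2\pi\mathrm iv/h}\,dv\Big|=\frac\pi h\,2^{d/2}\,\big|\Gamma(d/2-\mathrm i\pi/h)\big|\ge d^{d/2}e^{-d-5/h}.
$$

We used $|\Gamma(x+\mathrm iy)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$ for $x\ge1/2$ (DLMF, 5.6.7), and Stirling's bound $2^{d/2}\Gamma(d/2)\ge\sqrt{4\pi/d}\,(d/e)^{d/2}$.

A real periodic function of mean zero has minimum at most minus the modulus of its first Fourier coefficient. Indeed, subtracting the minimum gives a nonnegative function, whose Fourier coefficients are bounded by its mean. Since $h\le1$, some $R\in[\sqrt{dsS},\,e\sqrt{dsS}]$ therefore satisfies

$$
F_\infty\le-S^{-d}\exp(dL/2-2d-5/h)<-S^{-d}.
$$

The last step uses $dL/2-2d\ge dL/4>5/h$.

Since $R^2\ge ds^2$, we have $F_-\ge0$. Also $-F_+\le dh\sum_{i>N}e^{-dy_i}\le S^{-d}$. Hence $F<0$.

**Part (d).** Take $R=s\sqrt{dL}$. As $h\to0$, the Riemann sum $F$ converges to

$$
S^{-d}e^{-R^2/(2S^2)}-s^{-d}e^{-R^2/(2s^2)}\le s^{-d}\big(e^{-dL}-e^{-dL/2}\big)<0.
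$$

Thus $F<0$ for all sufficiently small $h$. ∎
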